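\documentclass[conference,letterpaper]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}

\begin{document}
\title{Exact Rates of Noisy Group Testing for Two Defectives with a Short Second Stage}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vorobyev showed that two defectives among $t$ samples can be found at any rate below the counting bound $1/2$ by one stage of parallel tests followed by a constant number of further tests. We ask what the optimal rate of such a scheme becomes when an adversary corrupts a fraction $\tau$ of the first-stage outcomes. We determine it exactly for erasures and every $\tau$, for false positives and every $\tau$, and for arbitrary errors with $\tau\le0.073$. With false positives the counting bound is always attained. With erasures it is attained precisely up to $\tau\approx0.159$. With errors, in the stated range, it is attained precisely up to $\tau\approx0.0288$. The upper bounds hold for every second stage of $o(\log t)$ tests. Just above the two thresholds they are proved by reverse hypercontractivity.
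\end{abstract}

\section{Introduction}\label{sec:intro}

In group testing, which goes back to Dorfman~\cite{dorfman}, a few of $t$ samples are defective, and a test reports whether a chosen pool contains a defective. We study the case of two defectives. A first stage of $N$ parallel tests leaves an \emph{outcome graph}, whose edges are the pairs that could have produced the observed results. If this graph has a bounded number of edges, a second stage of constant size completes the search. The \emph{rate} of the scheme is $(\log_2t)/N$.

Vorobyev~\cite{vor} proved that such schemes approach the rate $1/2$, the limit imposed by counting outcomes. A graph with many edges contains a large matching or a large star, and he showed that random tests exclude both. Matchings are excluded up to the rate $1/2$, and stars are excluded with room to spare.

Suppose now that an adversary corrupts $\tau N$ results. Noise lowers the counting bound, but it also uses up the room left by the stars, because the adversary can spend the whole budget on the tests that one defective does not already mask. How much noise can be tolerated at the counting bound, and what is the optimal rate beyond that point?

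We answer both questions for erasures, for false positives, and for arbitrary errors up to $7.3\%$. In all these cases random codes of constant weight are optimal. For erasures and errors there are three regimes: first only matchings matter, then both obstructions, and then only stars.

The middle regime is the main difficulty. There the large matchings of a random code consist of pairs of columns that overlap \emph{less} than independent columns do. The usual averaging arguments produce positively correlated pairs, so a structured code might hope to avoid these matchings. We show that it cannot gain in this way: a shortage of negatively correlated pairs forces a surplus of positively correlated ones, and those form stars.

\subsection{Previous results}

Without noise and without a second stage, the optimal rate for two defectives is at most $0.4998$~\cite{cs}. The rate $1/2$ of~\cite{vor} was followed by optimal algorithms with more stages for three defectives~\cite{vor3} and for an arbitrary graph of candidate pairs~\cite{vorg}. These works also assume correct outcomes. Noiseless outcome graphs of maximum degree one correspond to cancellative families, whose rate is $\log_2(3/2)$ by results of Frankl and F\"uredi~\cite{ff} and Tolhuizen~\cite{tol}.

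Group testing with adversarial noise has been studied for exact recovery~\cite{drr} and for approximate and list recovery~\cite{cher,npr}. Those bounds do not determine the leading constant. For one defective our problem is list decoding, and the optimal rates are the sphere-packing bounds $1-h(\tau)$ for errors~\cite{elias}, $1-\tau$ for erasures~\cite{gur}, and
\begin{equation}\label{eq:Z}
Z(\tau)=(1+\tau)\log_2\frac{2}{1+\tau}+\tau\log_2\tau
\end{equation}
for false positives (see~\cite{pz}). Here $h$ is the binary entropy. For two defectives, the \emph{counting bound} is one half of the respective value. We know of no earlier determination of the optimal rate for two defectives and $\tau>0$.

Our lower bounds use the random coding argument of~\cite{vor}. Our bound from stars extends the averaging argument of~\cite{ff}, in the manner of the Bassalygo--Elias bound~\cite{bas}. In the middle regime we use Borell's reverse hypercontractive inequality~\cite{bor,morss}. That inequality has been applied to zero-error codes for the binary adder channel in~\cite{akkn}; see also~\cite{ops}.

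\subsection{Outline}
Section~\ref{sec:pre} defines the models and states two lemmas. Section~\ref{sec:main} determines the optimal rates for erasures (Theorem~\ref{th:era}) and for errors (Theorem~\ref{th:err}), and Table~\ref{tab} compares them with the counting bound. Section~\ref{sec:fp} treats false positives (Theorem~\ref{th:fp}). Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:pre}

Logarithms are binary, and binary vectors are identified with their supports. A \emph{code} is a binary $N\times t$ matrix with columns $x(1),\dots,x(t)$, where $x(j)$ is the set of tests containing sample $j$. The defective pair $\{i,j\}$ has the true outcome $x(i)\vee x(j)$.

Fix $0<\tau<1$ and put $T=\lfloor\tau N\rfloor$. The adversary changes at most $T$ symbols, in one of three models:
\begin{enumerate}
\item \emph{erasures}: a symbol is replaced by ``?'';
\item \emph{errors}: a symbol is inverted;
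\item \emph{false positives}: a $0$ is replaced by a $1$.
\end{enumerate}
We write $x\sim y$ if $x$ can be turned into the received word $y$. The outcome graph $G_y$ has the vertex set $\{1,\dots,t\}$, and $\{i,j\}$ is an edge if $i\ne j$ and $x(i)\vee x(j)\sim y$. A code is \emph{$(\tau,L)$-good} if every $G_y$ has at most $L$ edges.

Let $N(t,\tau,L)$ be the least length of a $(\tau,L)$-good code of size $t$. The optimal rate is
$$
\lim_{L\to\infty}\ \varliminf_{t\to\infty}\frac{\log t}{N(t,\tau,L)}.
$$
We denote it by $R_?(\tau)$, $R_\pm(\tau)$ and $R_+(\tau)$ in the three models.

After a good first stage, it suffices to test the at most $2L$ non-isolated vertices. These tests need not be perfect. If all subsets of those vertices are used as pools, the outcomes of two different pairs differ in at least a quarter of the positions. So a second stage of constant size tolerates any fraction of erasures below $1/4$, or of errors below $1/8$.

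Conversely, $\ell$ further tests distinguish at most $2^\ell$ edges, even if they are adaptive and noiseless. We prove all upper bounds for $L=2^{o(N)}$, so they hold for any second stage of $o(\log t)$ tests.

Let $A$ and $B$ be independent uniformly random vectors of length $N$ and weight $wN$. We omit roundings that affect only $o(N)$ terms in exponents. Put
\begin{align*}
p_0&=\max_y\Pr(A\vee B\sim y),\\
p_1&=\max_{y,\ |x|=wN}\Pr(x\vee B\sim y).
\end{align*}
The first lemma is the argument of~\cite{vor}.

\begin{lemma}\label{lem:random}
Let $0<R\le1$. If $p_0\le2^{-2RN+o(N)}$ and $p_1\le2^{-RN+o(N)}$, then the optimal rate is at least $R$.
\end{lemma}
\begin{proof}
Fix $\varepsilon\in(0,R)$ and $\ell=\lceil3/\varepsilon\rceil$. Choose $t\le2^{(R-\varepsilon)N}$ independent random columns of weight $wN$. There are at most $3^N$ words $y$. In all the graphs $G_y$ together, the expected number of stars with $\ell$ edges is at most $3^Nt(tp_1)^\ell$, and that of matchings with $\ell$ edges is at most $3^N(t^2p_0)^\ell$. Both tend to zero. In a code with neither configuration, the endpoints of a maximal matching of $G_y$ meet every edge, so $G_y$ has fewer than $2\ell^2$ edges.
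\end{proof}

For $0\le u\le1$ define
$$
\psi(u)=\begin{cases}
\min\{\tau,u\}&\text{for erasures},\\
u\,h(\min\{\tau/u,1/2\})&\text{for errors},
\end{cases}
$$
with $\psi(0)=0$. On $uN$ coordinates, at most $2^{N\psi(u)}$ vectors are consistent with a given received word. The function $\psi$ is concave, with slope between $0$ and $1$.

The second lemma is a sphere-packing bound that keeps track of weights. Its proof is in the Appendix.

\begin{lemma}\label{lem:pack}
Let $n\le N$, and keep the budget $T$. Let $\mathcal D$ be a multiset in $\{0,1\}^n$ such that for every $y$ at most $L$ members satisfy $x\sim y$. Let $D_d$ be the number of members of weight $d$, and put
$$V_d=\max_y|\{x\in\{0,1\}^n:\ |x|=d,\ x\sim y\}|.$$
\begin{enumerate}
\item[(i)] In all three models, $D_d\le L\binom nd/V_d$.
\item[(ii)] For errors and each $d$, either $V_d=\binom nd$ or $V_d\ge2^{N\psi(n/N)-o(N)}$.
\item[(iii)] For erasures and errors, and $0<\beta<1$,
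\begin{multline*}
\sum_{x\in\mathcal D}\beta^{|x|}(1-\beta)^{n-|x|}\\
\le L2^{o(N)}\max\{2^{-N\psi(n/N)},\beta^n,(1-\beta)^n\}.
\end{multline*}
\end{enumerate}
The $o(N)$ terms are uniform in $n$, $d$ and $\beta$.
\end{lemma}

A $(\tau,L)$-good code supplies two kinds of such multisets. The first consists of the unions $x(i)\vee x(j)$ with $i<j$. Part (iii) with $\beta=1/2$ shows that the rate is at most $(1-\psi(1))/2$, which is the counting bound. The second is
$$
\mathcal D_i=\{x(j)\setminus x(i):\ 1\le j\le t\},
$$
regarded as a multiset on the coordinates outside $x(i)$. It satisfies the hypothesis with $L+1$ in place of $L$, since a received word on these coordinates can be extended by ones on $x(i)$.

\section{Erasures and errors}\label{sec:main}

We use the constants
$$
z=\sqrt2-1,\qquad a=-\log z\approx1.27155,
$$
$$
w_0=\frac z{1+z}=1-\frac1{\sqrt2}.
$$
Note that $2z+z^2=1$ and $h'(w_0)=a$. The functions
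\begin{align*}
F_0(w)&=h(w)-aw-\psi(1)/2,\\
F_1(w)&=h(w)-w-\psi(1-w)
\end{align*}
will account for matchings and for stars. The first has its unique maximum at $w_0$, and $F_0(w_0)$ is the counting bound.

\begin{theorem}\label{th:era}
Put $c=2(a-1)$, $\tau_1=cw_0\approx0.1591$ and $\tau_2=c/3\approx0.1810$. Then
$$
R_?(\tau)=\begin{cases}
(1-\tau)/2,&0<\tau\le\tau_1,\\
h(\tau/c)-\tau/c-\tau,&\tau_1\le\tau\le\tau_2,\\
\log(3/2)-\tau,&\tau_2\le\tau\le1/3,\\
Z(\tau),&1/3\le\tau<1.
\end{cases}
$$
\end{theorem}

\begin{theorem}\label{th:err}
For errors and $0<\tau\le0.073$, put
\begin{equation}\label{eq:w1}
w_1=\bigl(2-\tau-\sqrt{1-4\tau+\tau^2}\bigr)/3.
\end{equation}
Let $\tau_1\approx0.0288$ and $\tau_2\approx0.039$ be the values of $\tau$ for which $F_0(w_0)=F_1(w_0)$ and $F_0(w_1)=F_1(w_1)$, respectively. Then
$$
R_\pm(\tau)=\begin{cases}
(1-h(\tau))/2,&0<\tau\le\tau_1,\\
F_1(w),&\tau_1\le\tau\le\tau_2,\\
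F_1(w_1),&\tau_2\le\tau\le0.073,
\end{cases}
$$
where $w$ is the unique solution of $F_0(w)=F_1(w)$ in $[w_0,w_1]$.
\end{theorem}

In both theorems the rate is strictly below the counting bound for $\tau>\tau_1$. Table~\ref{tab} gives some values.

\begin{table}[htbp]
\renewcommand{\arraystretch}{1.3}
\caption{Optimal rates and the counting bound}
\label{tab}
\centering
\begin{tabular}{||c||c|c|c|c||}
\hline
erasures, $\tau$&0.1&0.17&0.25&0.5\\ \hline
counting bound&0.450&0.415&0.375&0.250\\ \hline
$R_?(\tau)$&0.450&0.414&0.335&0.123\\ \hline\hline
errors, $\tau$&0.02&0.035&0.05&0.07\\ \hline
counting bound&0.429&0.391&0.357&0.317\\ \hline
$R_\pm(\tau)$&0.429&0.386&0.330&0.264\\ \hline
\end{tabular}
\end{table}

We derive the theorems from three propositions, which apply to both models. For $u+v\le1$ put
$$
J(v,u)=h(v)-(v+u)\,h\Bigl(\frac v{v+u}\Bigr).
$$
Then $J(v,v)=h(v)-2v$, $J(v,1-v)=0$ and
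\begin{equation}\label{eq:dJ}
\frac{\partial J}{\partial v}=\log\frac{1-v}{v+u}.
\end{equation}
In particular, $J(v,\tau)$ is largest at $v=(1-\tau)/2$, where it equals $Z(\tau)$.

\begin{proposition}\label{pr:lower}
The optimal rate is at least $\min\{F_0(w),F_1(w)\}$ for every $0<w\le1/2$. Also, $R_?(\tau)\ge Z(\tau)$ for $\tau\ge1/3$.
\end{proposition}

Keeping only the columns of the most frequent weight changes the rate by $o(1)$. So in the upper bounds we consider $(\tau,L)$-good codes of rate $R$, with $L=2^{o(N)}$, all of whose columns have weight $vN$. The error terms below are uniform in $v$.

\begin{proposition}\label{pr:star}
For every $0\le u\le1-v$,
$$
R\le J(v,u)+\max\{0,u-\psi(1-v)\}+o(1).
$$
\end{proposition}

\begin{proposition}\label{pr:mix}
Let $w_0<w\le0.35$, and suppose that $\psi(1-w)\le0.7w$ and $\psi(1)\le0.7$. Put
$$r=\frac{w-w_0}{1/2-w}.$$
If $v\ge w$, then $R\le(1-r)F_0(w)+rF_1(w)+o(1)$.
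\end{proposition}

\begin{proof}[Proof of Theorems~\ref{th:era} and~\ref{th:err}]
First let $\tau\le1/3$ for erasures and $\tau\le0.073$ for errors. Then $\psi(2/3)\le1/3$, so the solution $v_0$ of $\psi(1-v_0)=v_0$ is at most $1/3$. We claim that
\begin{equation}\label{eq:star}
R\le F_1(\bar v)+o(1),
\end{equation}
where $\bar v$ is the point of $[v_0,1/2]$ nearest to $v$. This follows from Proposition~\ref{pr:star} with three choices of $u$.
\begin{itemize}
\item For $v_0\le v\le1/2$, take $u=v$. The bound is $F_1(v)$.
\item For $v>1/2$, take $u=1-v$. The bound is $u-\psi(u)\le1/2-\psi(1/2)=F_1(1/2)$.
\item For $v<v_0$, take $u=v_0\le\psi(1-v)$. By~\eqref{eq:dJ} and $v_0\le1/3$, the bound is $J(v,v_0)\le J(v_0,v_0)=F_1(v_0)$.
\end{itemize}

On $(0,1/2]$, the function $F_1$ increases up to a point $w_1>w_0$ and then decreases. For erasures $w_1=1/3$. For errors
$$
F_1'(w)=\log\frac{(1-w)^2}{2w(1-w-\tau)},
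$$
so $w_1$ is given by~\eqref{eq:w1}. The difference
\begin{equation}\label{eq:diff}
F_1(w)-F_0(w)=(a-1)w-\psi(1-w)+\psi(1)/2
\end{equation}
is strictly increasing in $w$. It is nonnegative at $w_0$ exactly when $\tau\le\tau_1$, and nonpositive at $w_1$ exactly when $\tau\ge\tau_2$. For erasures this is clear, as the difference is $(cw-\tau)/2$. For errors it is checked in the Appendix, together with $\tau_2<0.04$.

\emph{Case $\tau\le\tau_1$.} Proposition~\ref{pr:lower} with $w=w_0$ attains the counting bound.

\emph{Case $\tau\ge\tau_2$.} Proposition~\ref{pr:lower} with $w=w_1$ gives the rate $F_1(w_1)$, which is optimal by~\eqref{eq:star}.

\emph{Case $\tau_1<\tau<\tau_2$.} There is a unique $w\in(w_0,w_1)$ with $F_0(w)=F_1(w)$, and Proposition~\ref{pr:lower} attains this common value. For erasures, $w=\tau/c$.

We check the hypotheses of Proposition~\ref{pr:mix}. For errors, $\tau<0.04$ gives $w<w_1<0.35$ and
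$$\psi'(1-w)=\log\frac{1-w}{1-w-\tau}<\log\frac{0.65}{0.61}<0.1.$$
For erasures, $w<1/3$ and $\psi'(1-w)=0$. By concavity, $\psi(1)\le\psi(1-w)+0.1w$ in both models. Since~\eqref{eq:diff} vanishes at $w$, we obtain
$$
\psi(1-w)\le2(a-1)w+0.1w<0.65w,
$$
and hence $\psi(1)<0.75w<0.7$.

Proposition~\ref{pr:mix} now gives $R\le F_1(w)+o(1)$ when $v\ge w$. Suppose that $v<w$. We have $v_0<w$ because $\psi(1-w)<w$. Thus $\bar v<w<w_1$, and~\eqref{eq:star} gives the same bound.

It remains to treat erasures with $\tau>1/3$. The lower bound is in Proposition~\ref{pr:lower}. For the upper bound we use Proposition~\ref{pr:star}. If $v\ge1-\tau$, the choice $u=1-v$ gives $R\le o(1)$. Otherwise $\psi(1-v)=\tau$. If $v\le\tau$, the choice $u=\tau$ gives the bound $J(v,\tau)\le Z(\tau)$. If $\tau<v<1-\tau$, then $\tau<1/2$, and $u=\min\{v,1-v\}$ gives, as above, the bound
$$
F_1(\min\{v,1/2\})\le F_1(\tau)=J(\tau,\tau)\le Z(\tau).
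$$

Finally, the second and third cases give at most $F_0(w)$ for some $w>w_0$, which is below the counting bound. For $1/3\le\tau<1$ we have $Z(\tau)<(1-\tau)/2$, since $Z$ is convex, $Z(1/3)<1/3$ and $Z(1)=0$.
\end{proof}

We turn to the propositions.

\begin{proof}[Proof of Proposition~\ref{pr:lower}]
For $\zeta>0$, the sum of $\zeta^{|A|+|B|}$ over all pairs of vectors with $A\vee B=x$ is $(2\zeta+\zeta^2)^{|x|}$. Therefore
\begin{equation}\label{eq:p0}
p_0\le\binom N{wN}^{-2}\zeta^{-2wN}\max_y\sum_{x\sim y}(2\zeta+\zeta^2)^{|x|}.
\end{equation}
With $\zeta=z$ the sum is at most $2^{N\psi(1)}$, so $p_0\le2^{-2NF_0(w)+o(N)}$.

Given $x$ and $y$, a vector $B$ with $x\vee B\sim y$ has at most $2^{wN}$ possible restrictions to $x$, and at most $2^{N\psi(1-w)}$ to the complement. So $p_1\le2^{-NF_1(w)+o(N)}$, and Lemma~\ref{lem:random} gives the first claim.

For erasures with $\tau\ge1/3$, take $w=(1-\tau)/2$ and put $\xi=w/(w+\tau)\le1/2$. Given $x$ and $y$, the vector $B$ is determined outside a set of at most $(w+\tau)N$ coordinates, and it has at most $wN$ ones inside that set. This leaves at most $2^{N(w+\tau)h(\xi)}$ choices, so $p_1\le2^{-NZ(\tau)+o(N)}$.

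For $\zeta\le z$ the sum in~\eqref{eq:p0} is at most $(1+\zeta)^{2T}$. Hence $p_0\le2^{-2NZ(\tau)+o(N)}$, provided that
$$
-\xi\log\zeta+(1-\xi)\log(1+\zeta)\le h(\xi).
$$
If $\xi\le z$, take $\zeta=\xi$ and use $1+\xi\le1/(1-\xi)$. If $z<\xi\le1/2$, take $\zeta=z$. The left side is then $a\xi+(1-\xi)/2<0.89$, while $h(\xi)>0.97$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:star}]
Choose a uniformly random set $M$ of $(v+u)N$ coordinates, and let $K$ be the number of columns contained in $M$. Then
$$
\E K=t\binom{(v+u)N}{vN}\Big/\binom N{vN}=2^{N(R-J(v,u))+o(N)}.
$$
We must show that $\E K\le2^{N\max\{0,u-\psi(1-v)\}+o(N)}$.

For erasures this bound holds for every $M$. Fix a column $x(i)\subseteq M$, if there is one, and erase $\min\{T,uN\}$ coordinates of $M\setminus x(i)$. Each pattern on the other coordinates of $M\setminus x(i)$ is shared by at most $L+1$ columns inside $M$.

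For errors, put $n=(1-v)N$. Suppose that $|x(j)\setminus x(i)|=d$. Given $x(i)\subseteq M$, the event $x(j)\subseteq M$ has probability $\binom{uN}d/\binom nd$. Lemma~\ref{lem:pack}(i), applied to $\mathcal D_i$, yields
$$
(\E K)^2\le\E K^2\le\E K\cdot(L+1)\sum_{d=0}^n\binom{uN}d\Big/V_d.
$$
By Lemma~\ref{lem:pack}(ii), each term of the sum is at most $1$ or at most $2^{N(u-\psi(1-v))+o(N)}$.
\end{proof}

The last proposition uses the following form of Borell's inequality~\cite{bor},~\cite[Sec.~3]{morss}. Let $(U_k,U'_k)$, $1\le k\le N$, be independent pairs of uniform signs with $\E U_kU'_k=r$, where $0<r<1$. Then for all $g_1,g_2\colon\{\pm1\}^N\to[0,\infty)$,
\begin{equation}\label{eq:borell}
\E g_1(U)g_2(U')\ge\|g_1\|_{1-r}\|g_2\|_{1-r},
\end{equation}
where $\|g\|_p=(\E g^p)^{1/p}$. Replacing $g_2(U')$ by $g_2(-U')$ shows that~\eqref{eq:borell} also holds when $\E U_kU'_k=-r$.

\begin{proof}[Proof of Proposition~\ref{pr:mix}]
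We smooth the code into functions on the cube of signs. The absence of large stars bounds their second moments, and the bound on the number of edges controls their correlation at $-r$.

Note that $0<r<1$. Put $\sigma=\sqrt{w(1/2-w)}$, so that $\sigma\le w$ because $w\ge1/4$. Let $U$ be uniform on $\{\pm1\}^N$. Given $U$, let $A$ be a binary vector with independent coordinates and
$$
\Pr(A_k=1\mid U)=w+\sigma U_k.
$$
Split the column indices into two sets $I_1$ and $I_2$, each of size at least $t/3$, and define
$$
g_m(U)=\sum_{i\in I_m}\Pr(A=x(i)\mid U),\qquad m=1,2.
$$
Unconditionally, the coordinates of $A$ are independent with mean $w$. Thus
\begin{equation}\label{eq:mean}
\E g_m\ge\tfrac t3\,w^{vN}(1-w)^{(1-v)N}.
\end{equation}

Let $U'$ have correlation $\rho$ with $U$ in each coordinate. Generate $B$ from $U'$ in the same way as $A$ from $U$, with fresh randomness. The pairs $(A_k,B_k)$ are independent, have both means equal to $w$, and satisfy
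$$
\Pr(A_k=B_k=1)=w^2+\rho\sigma^2.
$$
Writing $P_\rho$ for the law of $(A,B)$, we have
\begin{equation}\label{eq:corr}
\E g_l(U)g_m(U')=\sum_{i\in I_l}\sum_{j\in I_m}P_\rho(x(i),x(j)).
\end{equation}

\emph{Positive correlation.} Take $\rho=1$, so that $U'=U$ and $\Pr(A_k=B_k=1)=w/2$. Given $A$, the vector $B$ is uniform on the coordinates in $A$. Elsewhere its coordinates have mean
$$\beta=\frac{w}{2(1-w)}<0.27.$$
Put $b=-\log(1-\beta)<0.455$. Lemma~\ref{lem:pack}(iii), applied to $\mathcal D_i$, gives
\begin{multline*}
\sum_j\Pr(B=x(j)\mid A=x(i))\\
\le2^{-N(v+\min\{\psi(1-v),\,b(1-v)\})+o(N)}.
\end{multline*}
Since $b\ge\beta\log e$, we have $b(1-w)>0.72w\ge\psi(1-w)$. By this inequality and the concavity of $\psi$, both terms in the minimum are at least
$$
\frac{1-v}{1-w}\,\psi(1-w)\ge\psi(1-w)-b(v-w).
$$
Hence~\eqref{eq:corr} gives $\E g_m^2\le S\,\E g_m$, where
\begin{equation}\label{eq:S}
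S=2^{-N(v+\psi(1-w)-b(v-w))+o(N)}.
\end{equation}

\emph{Negative correlation.} Take $\rho=-r$. Then $\Pr(A_k=B_k=1)=ww_0$. With $q=w/(z+z^2)$, the pair $(A_k,B_k)$ equals $00$, $01$, $10$, $11$ with probabilities $1-q$, $qz$, $qz$, $qz^2$. Therefore
$$
P_{-r}(x,x')=z^{|x|+|x'|}\,q^{|x\vee x'|}(1-q)^{N-|x\vee x'|}.
$$
Here $1/2<q<0.6$, so $\max\{q,1-q\}<2^{-0.7}\le2^{-\psi(1)}$. Apply Lemma~\ref{lem:pack}(iii) to the unions $x(i)\vee x(j)$ with $i\in I_1$ and $j\in I_2$. By~\eqref{eq:corr},
\begin{equation}\label{eq:Q}
Q:=\E g_1(U)g_2(U')\le2^{-N(2av+\psi(1))+o(N)}.
\end{equation}

\emph{Interpolation.} H\"older's inequality gives
$$
(\E g_m)^{1+r}\le\E g_m^{1-r}\cdot(\E g_m^2)^r\le\E g_m^{1-r}\cdot(S\,\E g_m)^r.
$$
Thus $\E g_m\le S^r\|g_m\|_{1-r}^{1-r}$. Multiplying these bounds for $m=1,2$ and using~\eqref{eq:borell}, we get
$$
\E g_1\cdot\E g_2\le S^{2r}Q^{1-r}.
$$
Substitute~\eqref{eq:mean}, \eqref{eq:S} and~\eqref{eq:Q}, and use the identity
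$$-v\log w-(1-v)\log(1-w)=h(w)+(v-w)h'(w).$$
The result is
\begin{multline*}
R\le(1-r)F_0(w)+rF_1(w)\\
+(v-w)\bigl[h'(w)-a+r(a-1+b)\bigr]+o(1).
\end{multline*}
The bracket is negative. Indeed, $h'(w_0)=a$ and $h''\le-4/\ln2$ give $h'(w)-a\le-5.7(w-w_0)$, whereas
$$
r(a-1+b)\le\frac{w-w_0}{0.15}\cdot0.73<4.9(w-w_0).
$$
Since $v\ge w$, the proposition follows.
\end{proof}

\section{False positives}\label{sec:fp}

With false positives, stars never become the obstacle.

\begin{theorem}\label{th:fp}
$R_+(\tau)=Z(\tau)/2$ for every $0<\tau<1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{th:fp}]
For the upper bound, apply Lemma~\ref{lem:pack}(i) to the unions of pairs. If $d+T\le N$, a received word of weight $d+T$ shows that $V_d\ge\binom{d+T}d$. Otherwise the all-one word shows that $V_d=\binom Nd$. Since $J(v,\tau)\le Z(\tau)$, summing over $d$ gives $\binom t2\le L2^{NZ(\tau)+o(N)}$.

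For the lower bound, define $\zeta\in(0,z)$ by $(1+\zeta)^2=2/(1+\tau)$, and put
$$
w=\frac\zeta{1+\zeta},\qquad\eta=1-2\zeta-\zeta^2=\frac{2\tau}{1+\tau}.
$$
Then $h(w)+w\log\zeta=\log(1+\zeta)$. If $x\sim y$, then $x\subseteq y$ and $\eta^{|y\setminus x|-T}\ge1$. So the sum in~\eqref{eq:p0} is at most
$$\eta^{-T}(\eta+2\zeta+\zeta^2)^{|y|}=\eta^{-T},$$
and therefore
$$
p_0\le2^{-N(2\log(1+\zeta)+\tau\log\eta)+o(N)}=2^{-NZ(\tau)+o(N)}.
$$

To bound $p_1$, put $\zeta_1=\zeta/(1-\zeta)<1$ and $\eta_1=1-\zeta_1$. For $|x|=wN$, the same reasoning gives
$$
\sum_{B:\ x\vee B\sim y}\zeta_1^{|B|}\le(1+\zeta_1)^{wN}\eta_1^{-T}.
$$
Since $\zeta_1/(1+\zeta_1)=\zeta$, it follows that
$$
p_1\le2^{-N(\log(1+\zeta)+\tau\log\eta_1)+o(N)}.
$$
Finally,
$$
\eta_1^2-\eta=\frac{\zeta^4}{(1-\zeta)^2}>0.
$$
Hence $p_1\le2^{-NZ(\tau)/2+o(N)}$, and Lemma~\ref{lem:random} completes the proof.
\end{proof}

\section{Conclusion}\label{sec:concl}

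For two defectives and a short second stage, we found the optimal rate under any fraction of erasures, any fraction of false positives, and a fraction of errors up to $0.073$.

We have not determined $R_\pm(\tau)$ for larger $\tau$. In a good constant-weight code, each column has at most $L$ others within Hamming distance $2T$. We therefore expect the problem for large $\tau$ to involve the unknown rate of constant-weight codes with a given minimum distance.

Our upper bounds do not cover a second stage whose length is proportional to $\log t$. It would also be interesting to extend Proposition~\ref{pr:mix} to three defectives, where the bad configurations of~\cite{vor} involve negatively correlated columns even without noise.

\appendix

\begin{proof}[Proof of Lemma~\ref{lem:pack}]
(i) Take a word $y$ attaining $V_d$ and permute its coordinates uniformly at random. Each vector of weight $d$ is consistent with the permuted word with probability $V_d/\binom nd$. Hence $D_dV_d/\binom nd\le L$.

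(ii) If $\min\{d,n-d\}\le T$, a constant word $y$ gives $V_d=\binom nd$. Otherwise $n>2T$. Let $e_1$ be an integer nearest to $T(d-T)/(n-2T)$, and put $e_0=T-e_1$ and $k=d+e_1-e_0$. Inverting $e_1$ ones and $e_0$ zeros of a word of weight $k$ gives a vector of weight $d$. Moreover, $e_1=kT/n+O(1)$ and $e_0=(n-k)T/n+O(1)$. Thus
$$
V_d\ge\binom k{e_1}\binom{n-k}{e_0}\ge2^{nh(T/n)-O(\log N)}.
$$

(iii) It suffices to bound the contribution of a single weight $d$. By (i), this contribution is at most $Lc_d$, where
$$
c_d=\binom nd\beta^d(1-\beta)^{n-d}\Big/V_d\le\frac1{V_d}.
$$
If $V_d=\binom nd$, then $c_d\le\max\{\beta^n,(1-\beta)^n\}$. Together with (ii), this settles the case of errors. It also settles erasures with $n\le T$.

Consider erasures with $n>T$, and put $m=\lfloor T/2\rfloor$. If $m<d<n-m$, then $V_d\ge\binom Tm=2^{T-o(N)}$. If $d\le m$, then $V_d\ge\binom Td$, so
$$c_d\le c'_d:=\binom nd\beta^d(1-\beta)^{n-d}\Big/\binom Td.$$
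The ratio
$$
\frac{c'_{d+1}}{c'_d}=\frac{n-d}{T-d}\cdot\frac\beta{1-\beta}
$$
increases with $d$. So $c'_d$ is largest at an end of $[0,m]$, and
$$
c_d\le\max\Bigl\{(1-\beta)^n,\ \binom Tm^{-1}\Bigr\}.
$$
The case $d\ge n-m$ follows by exchanging zeros and ones.
\end{proof}

\begin{proof}[The thresholds in Theorem~\ref{th:err}]
Let $\tau\le0.073$. Formula~\eqref{eq:w1} gives $1/3<w_1<0.361$ and $0<dw_1/d\tau<1/2$. For $w\le0.361$ we have
\begin{align*}
\frac{\partial(F_1-F_0)}{\partial\tau}&=-\log\frac{1-w-\tau}{\sqrt{\tau(1-\tau)}}<-1,\\
\frac{\partial(F_1-F_0)}{\partial w}&=a-1+\log\frac{1-w}{1-w-\tau}<\frac12.
\end{align*}
So the values of $F_1-F_0$ at $w_0$ and at $w_1(\tau)$ both decrease strictly with $\tau$. They have positive limits as $\tau\to0$, and the first is smaller than the second. At $\tau=0.04$ we have $w_1\approx0.3475$ and $F_1(w_1)-F_0(w_1)<-0.001$. Each value therefore changes sign exactly once, at points $0<\tau_1<\tau_2<0.04$.
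\end{proof}

\end{document}
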